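# Quasi-random mutations, covering density and the limits of global linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud, Jebalia and Auger proved that an evolution strategy with low-dispersion mutations converges globally and linearly when, near the optima, $f-f^*$ lies between $\alpha'$ and $\alpha$ times the $\beta$-th power of the distance to the optima. We determine how fast this convergence can be, as a function of the distortion $\kappa=(\alpha/\alpha')^{1/\beta}$. The dimension $d$ is fixed, $f^*$ is unknown, and rates are asymptotic and almost sure.

- With finitely many optima and $\kappa$ known, the best possible number of evaluations for dividing the distance by $e$ is $(1+o(1))\,d\,\theta_d\,(\kappa/2)^d$ as $\kappa\to\infty$. Here $\theta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls.
- The same cost is attained with $\kappa$ unknown, if the optimum is unique and lies in a known cube on which the growth bounds hold.
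- When neither $\kappa$ nor such a cube is known, and the optima form a compact set, one algorithm can attain a constant multiple of a non-increasing rate $\rho(\kappa)$ for all large $\kappa$ if and only if $\int^\infty\rho(\kappa)\kappa^{d-1}d\kappa<\infty$. No algorithm is therefore within a constant factor of the optimal rate for every $\kappa$.

Our algorithms are deterministic and use only comparisons. The lower bounds hold for all randomized algorithms that see function values.

## 1 Introduction

Evolution strategies minimize a function by sampling around good points and selecting the best samples. Proofs of their linear convergence usually concern unimodal functions [2] or starting points near a local minimum [3]. The algorithm $(X,\sigma,\eta)$ of Teytaud, Jebalia and Auger [1] is an exception. Its main assumption is that

$$\alpha'\,\mathrm{dist}(x,\mathrm{opt})^\beta\le f(x)-f^*\le\alpha\,\mathrm{dist}(x,\mathrm{opt})^\beta\tag{1}$$

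on some sublevel set $V$ that is a neighbourhood of the optima. This allows local minima at every scale. The algorithm knows neither the constants nor $V$. It uses mutations of low dispersion and increases their number whenever a descent is interrupted. Theorem 1 of [1] states that its error is almost surely at most $A/B^n$ for some $A>0$ and $B>1$. No value is given for $B$, and we ask how large it can be.

Several lines of work are close to this question. Comparison-based methods with bounded branching are at best linearly convergent [4], but that bound does not involve the ruggedness of $f$. Optimistic tree search converges linearly under two-sided growth bounds when the upper bound is known [5]. Its parameter-free version has error $e^{-cn/\log n}$ [6]. Coverings govern worst-case Lipschitz optimization [7], and packing numbers govern the cost of certifying a solution [8].

The closest lower bound is due to Cabello and Giannopoulos [9]. They assume (1) everywhere, with one optimum, $f^*=0$ and $\alpha'=\beta=1$, and they measure the length of the search path. They obtain competitive ratios between roughly $(\kappa/4)^{d-1}$ and $(5\kappa)^{d+1}$, and $(10\kappa)^{d+1}$ when $\kappa$ is unknown. To our knowledge, neither the exact constant nor the price of an unknown $\kappa$ has been determined for the setting of [1].

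We show that, with finitely many optima and large $\kappa$, the optimal cost of dividing the distance by $e$ is asymptotic to

$$T(\kappa)=d\,\theta_d\,(\kappa/2)^d .$$

Even a randomized algorithm must therefore pay the covering density, which is the constant of minimal dispersion. We then show that ignorance of $\kappa$ and ignorance of $V$, each harmless alone, together cost an unbounded factor. An integral test describes this loss.

Section 2 defines the rate and our algorithm. Section 3 contains the lower bound (Theorem 1), the optimal rate (Theorem 2) and the integral test (Theorem 3). Section 4 compares them with [1] and lists what remains open.

## 2 Definitions and algorithms

### 2.1 General definitions

We minimize a Borel function $f:\mathbb R^d\to\mathbb R$ with minimum $f^*$ and set of minimizers $\mathrm{opt}$. The Euclidean norm is $|\cdot|$, the closed ball is $B(x,r)$, and $v$ is the volume of $B(0,1)$. Cubes are closed and parallel to the axes.

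An *algorithm* evaluates $f$ at points $y_1,y_2,\dots$, each a measurable function of a random seed and of the earlier values. It is *comparison-based* if it uses only the order of these values. When $f$ satisfies (1), put

$$\mathrm{err}_n=\min_{i\le n}f(y_i)-f^*,\qquad R(f)=\liminf_{n\to\infty}\frac{-\ln \mathrm{err}_n}{\beta n}.$$

Thus $1/R(f)$ is the asymptotic number of evaluations spent to divide the distance to $\mathrm{opt}$ by $e$. The algorithm *attains the rate $\rho$* on a class if $R(f)\ge\rho$ almost surely for each $f$ in the class. As in [1], the time before this rate sets in may depend on $f$ and on the seed.

Let $M(L)$ be the least number of unit balls covering a cube of side $L$. Their centres can be taken in the cube, by projection. Since $M(L')\le\lceil L'/L\rceil^dM(L)$, we have

$$\theta_d:=\lim_{L\to\infty}\frac{vM(L)}{L^d}=\inf_{L>0}\frac{vM(L)}{L^d}.\tag{2}$$

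This is the covering density of $\mathbb R^d$. One has $\theta_1=1$ and $\theta_2=2\pi/\sqrt{27}$, and $\theta_d$ grows at least linearly with $d$ [10].

### 2.2 Exploitation operator "elimination"

The operator takes a cube $Q$ and a number $\kappa\ge1$. It has a parameter $\varepsilon\in(0,1]$, chosen in Lemma 1. Fix a finite set $U$ of unit vectors such that $\max_{u\in U}\langle u,x\rangle\ge e^{-\varepsilon}|x|$ for all $x$. Then fix $\gamma>0$, depending only on $d$ and $\varepsilon$, with

$$2\gamma\le e^{-\varepsilon}-e^{-2\varepsilon},\qquad |U|\gamma^d\le\varepsilon^2v\,2^{-d}.$$

Put $A_0=Q$, $D_k=e^{-k\varepsilon}\operatorname{diam}Q$ and $h_k=e^{-2\varepsilon}D_k/\kappa$. Round $k\ge1$ turns $A_{k-1}$ into $A_k$ as follows.

1. Cut $A_{k-1}$ into dyadic subcubes of $Q$, called *cells*, of the largest side $\ell_k$ such that $\sqrt d\,\ell_k\le\gamma D_k$. To *sample* a cell is to evaluate $f$ at $M(\ell_k/h_k)$ of its points, chosen so that every point of the cell is within $h_k$ of one of them.
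2. Treat each $u\in U$ in turn. Order the cells by the scalar product of $u$ with their centres, with a fixed rule for ties. While the union of the remaining cells has width greater than $e^{-\varepsilon}D_k$ in direction $u$:
   - (a) sample the first and the last remaining cell, unless this was already done in the round;
   - (b) discard the one whose best sample is worse (either one in case of a tie).
3. Let $A_k$ be the union of the remaining cells.

As in golden-section search [11], the winner of each comparison is reused in the next.

### 2.3 Algorithm

Fix a dense sequence $(\xi_l)$ in $\mathbb R^d$ and a unit vector $\mathbf e$. The algorithm is given a list of pairs $(Q_1,\hat\kappa_1),(Q_2,\hat\kappa_2),\dots$ and starts with the first pair.

1. **Elimination step.** Perform the next round, say round $k$, of the operator for the current pair $(Q,\hat\kappa)$. Evaluate $f$ at some $x_k\in A_k$.
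2. **Exploration step.** Evaluate the next $\xi_l$. Let $b$ be the best of $\xi_1,\dots,\xi_l$, and evaluate $b'=b+3\hat\kappa D_k\mathbf e$.
3. **Interruption step.** If $\max(f(b),f(b'))<f(x_k)$, the current pair is *interrupted* and replaced by the next one. In both cases, return to step 1.

The idea of letting exploration interrupt local descents is taken from [1]. Running through a list until one entry survives is Gold's identification by enumeration [12]. The second point $b'$ ensures that a lucky $b$ cannot interrupt a correct descent.

## 3 Results

### 3.1 Assumptions

**Assumption A($\kappa$).** The set $\mathrm{opt}$ is non-empty and compact. There are $s,\beta>0$ and $0<\alpha'\le\alpha\le\kappa^\beta\alpha'$ such that $V=\{f<f^*+s\}$ is a neighbourhood of $\mathrm{opt}$ and (1) holds on $V$.

We consider three nested classes.

- $\mathcal F(\kappa)$ consists of all functions satisfying A($\kappa$).
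- $\mathcal F_{\rm fin}(\kappa)$ consists of those with finitely many optima.
- $\mathcal F_{\rm cube}(\kappa)$ consists of those with a single optimum, located in $[-1,1]^d$, and with $[-1,1]^d\subset V$.

**Comments.** Apart from compactness, this is Assumption A.5 of [1]. The classes increase with $\kappa$. By compactness, $V$ contains every point close enough to $\mathrm{opt}$. All asymptotic notation refers to a fixed dimension.

### 3.2 Preliminary results

**Lemma 1 (Cost of elimination).** *One can choose $\varepsilon=\varepsilon(\kappa)$ and finite numbers $\tilde T(\kappa)$, with $\tilde T(\kappa)/T(\kappa)\to1$ as $\kappa\to\infty$, so that the following holds for all $f$, $Q$ and $\kappa\ge1$.*

1. *The sets $A_k$ are non-empty, compact and nested, and $\operatorname{diam}A_k\le D_k$.*
2. *Suppose that $z\in Q$ and that, for all $y,y'\in Q$, $f(y')\le f(y)$ implies $|y'-z|\le\kappa|y-z|$. Then $z\in A_k$ for all $k$.*
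3. *The first $k$ rounds, with three extra evaluations per round, use at most $\tilde T(\kappa)\,\varepsilon k+O(1)$ evaluations as $k\to\infty$.*

**PROOF.** Cells have diameter at most $\gamma D_k$. When two cells are compared, any point of one is therefore at distance more than

$$e^{-\varepsilon}D_k-2\gamma D_k\ge e^{-2\varepsilon}D_k=\kappa h_k$$

from any point of the other. In particular the two cells are distinct, so some cell always remains. At the end of round $k$, all widths in the directions of $U$ are at most $e^{-\varepsilon}D_k$. This gives point 1.

Suppose that a cell containing $z$ is discarded. It has a sample $y$ with $|y-z|\le h_k$. The winning cell has a sample $y'$ with $f(y')\le f(y)$. Then $|y'-z|\le\kappa h_k$, which contradicts the separation above. This gives point 2.

By maximality of $\ell_k$, we have $\ell_k/h_k\ge\gamma\kappa/(2\sqrt d)$. Put

$$\Theta=\sup\{vM(L)/L^d:\ L\ge\gamma\kappa/(2\sqrt d)\}<\infty .$$

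Sampling a cell costs at most $(\Theta/v)(\ell_k/h_k)^d$. For a given $u$, the winner of a comparison remains first or last, so it takes part in the next comparison if there is one. Hence all cells sampled in a round are discarded in that round, except at most $|U|$ of them. Round $k$ thus costs at most

$$\frac{\Theta}{v\,h_k^d}\left(\operatorname{vol}A_{k-1}-\operatorname{vol}A_k+|U|\ell_k^d\right).$$

Put $a_k=\operatorname{vol}A_k/(v(D_k/2)^d)$. The isodiametric inequality says that a compact set of diameter at most $D$ has volume at most $v(D/2)^d$. So $0\le a_k\le1$. By the choice of $\gamma$, the cost of round $k$ is at most

$$\Theta e^{2d\varepsilon}(\kappa/2)^d\left((a_{k-1}-a_k)+(e^{d\varepsilon}-1)+\varepsilon^2\right).$$

The differences $a_{k-1}-a_k$ telescope to at most $1$. Point 3 follows with

$$\tilde T=\Theta e^{2d\varepsilon}(\kappa/2)^d\,\frac{e^{d\varepsilon}-1+\varepsilon^2}{\varepsilon}+\frac3\varepsilon .$$

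For fixed $\varepsilon$, (2) gives $\Theta\to\theta_d$ as $\kappa\to\infty$. Then $\tilde T/T$ tends to $e^{2d\varepsilon}(e^{d\varepsilon}-1+\varepsilon^2)/(d\varepsilon)$, which tends to $1$ as $\varepsilon\to0$. It suffices to let $\varepsilon(\kappa)$ tend to $0$ slowly enough. □

**Lemma 2 (Interruptions).** *Let $f\in\mathcal F(\kappa)$, and let $(Q,\hat\kappa)$ be a pair reached by the algorithm of Section 2.3.*

1. *If this pair is never interrupted, then $R(f)\ge1/\tilde T(\hat\kappa)$.*
2. *The pair is never interrupted if $\hat\kappa\ge\kappa$, $Q\subset V$, $Q$ contains an optimum, and distinct optima are more than $5\hat\kappa\operatorname{diam}Q$ apart.*

**PROOF.** 1. By density and (1), $f(b)\to f^*$, and hence $\mathrm{dist}(b,\mathrm{opt})\to0$. Since $D_k\to0$, also $\mathrm{dist}(b',\mathrm{opt})\to0$, and hence $f(b')\to f^*$. As there is no interruption, $f(x_k)\to f^*$ and $\mathrm{dist}(x_k,\mathrm{opt})\to0$. The unique common point of the $A_k$ is therefore an optimum. So $f(x_k)-f^*\le\alpha D_k^\beta$ for large $k$, and Lemma 1.3 gives the rate.

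2. Let $z$ be the optimum in $Q$. On $Q$ we have $\mathrm{dist}(x,\mathrm{opt})=|x-z|$, so (1) gives the hypothesis of Lemma 1.2. Thus $|x_k-z|\le D_k$.

Suppose that $f(b)$ and $f(b')$ are both less than $f(x_k)$. Then $b,b'\in V$, and by (1) each is within $\hat\kappa D_k$ of an optimum. These two optima are within $5\hat\kappa D_k$ of each other, so they coincide. Then $|b-b'|\le2\hat\kappa D_k$, which is false. □

For arbitrary sets of optima, we restart the descent of [1].

**Lemma 3 (Arbitrary optima).** *For each $\kappa\ge1$, a deterministic comparison-based algorithm attains the rate $\frac16(5\kappa)^{-d}$ on $\mathcal F(\kappa)$.*

**PROOF.** Let $P$ be a maximal $1/(2\kappa)$-separated subset of $B(0,1)$ containing $0$. Every point of the ball is within $1/(2\kappa)$ of $P$, and $|P|\le(5\kappa)^d$ by comparing volumes. In epoch $l$, evaluate $\xi_l$ and let $x_0$ be the best point so far. For $0\le i<2^l$, let $x_{i+1}$ be the best point of $x_i+2^{-i}P$.

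Choose $i_0$ such that $V$ contains all points within $2^{-i_0}$ of $\mathrm{opt}$. The values $f(x_i)$ do not increase, and $f(x_0)\to f^*$ as $l\to\infty$. For large $l$, all the $x_i$ therefore lie in $V$, and

$$f(x_i)-f^*\le\alpha'2^{-\beta i}$$

holds for $i=i_0$. If it holds for some $i\ge i_0$, then $B(x_i,2^{-i})$ contains an optimum. Some offspring is within $2^{-i-1}/\kappa$ of that optimum, so (1) gives the inequality for $i+1$.

The error after epoch $l$ is thus at most $\alpha'2^{-\beta2^l}$. Epoch $l+1$ ends within $l+1+2^{l+2}|P|$ evaluations. Hence $R(f)\ge\ln2/(4|P|)$. □

The last lemma is the geometric part of the lower bound.

**Lemma 4 (Holes).** *There are constants $K\ge9$ and $C$, depending only on $d$, with the following property. Let $K\le\kappa_1<\dots<\kappa_m$ and $\rho_1\ge\dots\ge\rho_m>\rho_{m+1}=0$ satisfy*

$$\sum_{j=1}^m(\rho_j-\rho_{j+1})\,T(\kappa_j)>1+C\kappa_1^{-1/2},\tag{3}$$

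*and put $\lambda_j=2/(\kappa_j-3)$. Then there is $\delta>0$ such that, for every random sequence $(y_i)$ in $\mathbb R^d$, every $r\in(0,1]$ and every large enough $n$, some index $j$ and some point $w$ satisfy*

$$e^{-\rho_jn}\le|w|\le r,\qquad \mathbb P\big(y_1,\dots,y_n\notin B(w,\lambda_j|w|)\big)\ge\delta .$$

**Interpretation.** Leaving no hole of relative radius $\lambda_j$ costs about $T(\kappa_j)$ points for each factor $e$ of scale. Condition (3) says that $n$ points cannot pay for all the required scales.

**PROOF.** Put $\tau=\kappa_1^{-1/2}$, and take $K$ so large that $\sqrt d\,\tau\le1/100$. Then $\lambda_1\le3\tau^2$. The constants in $O(\tau)$ depend only on $d$.

For $x\ne0$, let $Q_x$ and $Q_x^+$ be the cubes of centre $x$ and sides $\tau|x|$ and $(\tau+3\lambda_1)|x|$. Choose a finite set $W_x\subset Q_x$ such that every point of $Q_x$ is within $\tau\lambda_m|x|$ of $W_x$. By scaling, its cardinality $J$ can be taken independent of $x$. Put $\delta=\tau/J$.

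Suppose that the conclusion fails for some large $n$. Consider the measure $d\mu=|x|^{-d}dx$ and the disjoint shells

$$S_j=\{x:\ 2e^{-\rho_jn}\le|x|<\min(2e^{-\rho_{j+1}n},\,r/2)\}.$$

We have $\mu(S_j)=dv(\rho_j-\rho_{j+1})n+O(1)$ as $n\to\infty$.

Let $x\in S_j$. Every $w\in W_x$ satisfies $e^{-\rho_jn}\le|w|\le r$. By the union bound, with probability at least $1-\tau$, all the balls $B(w,\lambda_j|w|)$ with $w\in W_x$ meet $\{y_1,\dots,y_n\}$. In that case $Q_x$ is covered by the balls of radius

$$h=\lambda_j(1+2\sqrt d\,\tau)|x|$$

around these points. Only points in $Q_x^+$ contribute to the covering. By (2),

$$\mathbb E\,\#\{i\le n:y_i\in Q_x^+\}\ge(1-\tau)\frac{\theta_d}{v}\Big(\frac{\tau|x|}{h}\Big)^d\ge(1-O(\tau))\,\tau^d\,\frac{T(\kappa_j)}{dv}.\tag{4}$$

Now fix a point $y$. If $y\in Q_x^+$, then $y\ne0$ and $|x|=(1+O(\tau))|y|$, so $x$ lies in a cube of centre $y$ and side $(1+O(\tau))\tau|y|$. Therefore

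$$\mu\{x:y\in Q_x^+\}\le(1+O(\tau))\,\tau^d .$$

Integrating (4) over the shells and using Fubini's theorem gives

$$(1+O(\tau))\,n\ge(1-O(\tau))\Big(n\sum_j(\rho_j-\rho_{j+1})T(\kappa_j)-O(1)\Big).$$

For suitable $K$ and $C$, this contradicts (3) when $n$ is large. □

### 3.3 A lower bound for all algorithms

An algorithm that does not know $f^*$ cannot tell the optimum from a trap that looks exactly like it. We use this in three steps.

- We run the algorithm on a function with a perfectly round minimum and find a hole by Lemma 4.
- We put a deeper round minimum in that hole, and repeat indefinitely.
- We check that the limit function satisfies (1) and delays the algorithm infinitely often.

Hiding a bump in an unexplored ball is a standard device (see [8, 9]). The infinite nesting is in the spirit of the locking-sequence argument of inductive inference [13].

**Theorem 1.** *Let $(\kappa_j)$ and $(\rho_j)$ be as in Lemma 4, and let $\beta\ge1$. For every algorithm there are an index $j$ and a continuous $f\in\mathcal F_{\rm fin}(\kappa_j)$, with a single optimum and constants $\beta$, $\alpha'=1$, $\alpha=\kappa_j^\beta$, such that*

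$$\mathbb P\big(R(f)\le\rho_j\big)>0 .$$

*If $m=1$, one can also require that this probability is $1$, that (1) holds on all of $\mathbb R^d$, and that $f\in\mathcal F_{\rm cube}(\kappa_1)$.*

**PROOF.**

**Step 1: constants.** Put $\lambda'_j=2/(\kappa_j-2)$, so that $\lambda'_j<\lambda_j\le1/3$ and $(1+\lambda_j')/\lambda_j'=\kappa_j/2$. We have

$$2^{\beta-1}\,\frac{(1+\lambda'_j)^\beta+1}{(\lambda_j')^{\beta}}<2^\beta\Big(\frac{1+\lambda_j'}{\lambda_j'}\Big)^\beta=\kappa_j^\beta .$$

We can therefore fix $a>2^{\beta-1}$ such that, for all $j$,

$$p:=2^{1-\beta}a>1,\qquad q_j:=a\,\frac{(1+\lambda'_j)^\beta+1}{(\lambda_j')^{\beta}}<\kappa_j^\beta .$$

Note that $p\le a\le q_j$. Fix $\zeta\in(0,1/4]$ such that, for all $j$,

$$p\ge(1+2\zeta)^\beta,\qquad q_j+2a\zeta\le(1-2\zeta)^\beta\kappa_j^\beta .\tag{5}$$

**Step 2: construction.** We build continuous functions $f_k\ge c_k$ such that

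$$f_k(x)=c_k+a|x-z_k|^\beta\quad\text{on a set } G_k\supset B(z_k,\sigma_k).$$

Start with $z_0=0$, $c_0=0$, $\sigma_0=1$ and $G_0=\mathbb R^d$.

Given $f_k$, apply Lemma 4 with $r=\zeta\sigma_k$ to the points that the algorithm evaluates on $f_k$, translated by $-z_k$. This gives $n_k>k$, an index $j_k$ and a vector $w_k$. Its norm $r_k$ satisfies $e^{-\rho_{j_k}n_k}\le r_k\le\zeta\sigma_k$. Put

$$z_{k+1}=z_k+w_k,\qquad c_{k+1}=c_k-ar_k^\beta,\qquad \sigma_{k+1}=\lambda'_{j_k}r_k,$$

$$G_{k+1}=B(z_{k+1},\sigma_{k+1}),\qquad H_k=B(z_{k+1},\lambda_{j_k}r_k).$$

Then $G_{k+1}\subset H_k\subset G_k$. Let $E_k$ be the set of seeds for which the first $n_k$ points evaluated on $f_k$ avoid $H_k$. Lemma 4 gives $\mathbb P(E_k)\ge\delta$.

Take a smooth function $\chi_k$ with values in $[0,1]$, equal to $1$ on $G_{k+1}$ and to $0$ outside $H_k$. Define

$$f_{k+1}(x)=(1-\chi_k(x))\,f_k(x)+\chi_k(x)\left(c_{k+1}+a|x-z_{k+1}|^\beta\right).$$

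This function has the required properties. Since $r_{k+1}\le\zeta r_k$, we have $z_k\to z$ and $c_k\to c$, and the sets $G_k$ decrease to $\{z\}$. The $f_k$ converge pointwise to a function $f$ with $f(z)=c$. Moreover $f=f_k$ outside $H_k$, and so $f$ is continuous away from $z$.

**Step 3: growth bounds.** Let $x\in G_k\setminus G_{k+1}$. Then $f(x)=f_{k+1}(x)$, and $t:=|x-z_{k+1}|>\lambda'_{j_k}r_k$. We have

$$f_k(x)-c_{k+1}=a\left(|x-z_k|^\beta+r_k^\beta\right).$$

By convexity, this is at least $p\,(|x-z_k|+r_k)^\beta\ge p\,t^\beta$. It is also at most $a((t+r_k)^\beta+r_k^\beta)\le q_{j_k}t^\beta$. The quantity $at^\beta$ lies between the same two bounds, so

$$p\,t^\beta\le f(x)-c_{k+1}\le q_{j_k}t^\beta .$$

Since $r_{k+1}\le\zeta t$, summing geometric series gives $|z-z_{k+1}|\le2\zeta t$ and $0\le c_{k+1}-c\le2a\zeta t^\beta$. With (5), we obtain

$$|x-z|^\beta\le f(x)-c\le\kappa_{j_k}^\beta|x-z|^\beta\qquad(x\in G_k\setminus G_{k+1}).\tag{6}$$

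Hence $f$ is continuous and $z$ is its only minimizer.

Let $j$ be the largest index that occurs infinitely often among the $j_k$. Choose $k_0$ such that $j_k\le j$ for all $k\ge k_0$. By (6), inequality (1) holds on $G_{k_0}$ with $\alpha'=1$ and $\alpha=\kappa_j^\beta$. Outside $G_{k_0}$ we have $f=f_{k_0}\ge c_{k_0}>c$. Taking $s=c_{k_0}-c$ shows that $f\in\mathcal F_{\rm fin}(\kappa_j)$.

**Step 4: delay.** On $E_k$, the runs on $f$ and on $f_k$ coincide for $n_k$ evaluations, and all the observed values are at least $c_k$. Thus, on $f$,

$$\mathrm{err}_{n_k}\ge c_k-c\ge ar_k^\beta\ge e^{-\beta\rho_{j_k}n_k}.$$

By Fatou's lemma, with probability at least $\delta$, infinitely many of the events $E_k$ with $j_k=j$ occur. In that case $R(f)\le\rho_j$.

**Step 5: the case $m=1$.** Here (6) gives (1) on all of $\mathbb R^d$, and $|z|\le2\zeta<1$. Taking $s$ large shows that $f\in\mathcal F_{\rm cube}(\kappa_1)$.

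To obtain probability $1$, modify Step 2 as follows. For $2^l\le k<2^{l+1}$, let $F_k$ be the event that no $E_i$ with $2^l\le i<k$ occurs. If $\mathbb P(F_k)>0$, apply Lemma 4 under the law $\mathbb P(\cdot\mid F_k)$. This is allowed because $\delta$ does not depend on the law of the sequence.

The probability that no $E_k$ with $2^l\le k<2^{l+1}$ occurs is then at most $(1-\delta)^{2^l}$. By the Borel–Cantelli lemma, almost surely infinitely many $E_k$ occur. □

**Comments.** For $\beta=2$, the function $f$ is $C^\infty$ away from its optimum. Since $f$ and $f_k$ agree on the open complement of $H_k$, the proof is unchanged if each evaluation also returns all derivatives.

### 3.4 The optimal rate

**Theorem 2.** *Fix $d$, and let $o(1)$ refer to $\kappa\to\infty$.*

1. *For $\kappa\ge K$, no algorithm attains a rate above $(1+C\kappa^{-1/2})/T(\kappa)$ on $\mathcal F_{\rm cube}(\kappa)$, even if it knows $\kappa$. The same then holds on $\mathcal F_{\rm fin}(\kappa)$ and $\mathcal F(\kappa)$.*
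2. *For each $\kappa$, a deterministic comparison-based algorithm attains $(1-o(1))/T(\kappa)$ on $\mathcal F_{\rm fin}(\kappa)$.*
3. *One deterministic comparison-based algorithm, independent of $\kappa$, attains $(1-o(1))/T(\kappa)$ on $\mathcal F_{\rm cube}(\kappa)$ for all $\kappa$.*

*The optimal rate on $\mathcal F_{\rm fin}(\kappa)$ and on $\mathcal F_{\rm cube}(\kappa)$ is therefore asymptotic to $2^d/(d\,\theta_d\,\kappa^d)$. On $\mathcal F(\kappa)$ it is of order $\kappa^{-d}$.*

**PROOF.** Point 1 is Theorem 1 with $m=1$.

For point 2, use the list of all pairs $(Q,\kappa)$ in which $Q$ has rational centre and side. When $\mathrm{opt}$ is finite, a small enough cube around an optimum satisfies the conditions of Lemma 2.2. The algorithm therefore stays forever on that pair or on an earlier one. Lemma 2.1 gives $R(f)\ge1/\tilde T(\kappa)$.

For point 3, use the list $([-1,1]^d,i)$ for $i=1,2,\dots$. By Lemma 2.2, the algorithm stays forever on some $i\le\lceil\kappa\rceil$. Hence $1/R(f)\le\max_{i\le\lceil\kappa\rceil}\tilde T(i)=(1+o(1))T(\kappa)$.

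The statement on $\mathcal F(\kappa)$ follows from point 1 and Lemma 3. □

### 3.5 Unknown distortion and unknown neighbourhood

Let $\kappa_0\ge K$, and let $\rho:[\kappa_0,\infty)\to(0,\infty)$ be non-increasing. An algorithm *attains the profile $\rho$* on $\mathcal F$ if it attains the rate $\rho(\kappa)$ on $\mathcal F(\kappa)$ for every $\kappa\ge\kappa_0$. The definition for $\mathcal F_{\rm fin}$ is the same. Put

$$I(\rho)=\rho(\kappa_0)T(\kappa_0)+\int_{\kappa_0}^\infty\rho(\kappa)\,dT(\kappa).$$

**Theorem 3.**

1. *If an algorithm attains the profile $\rho$ on $\mathcal F_{\rm fin}$, then $I(\rho)\le1+C\kappa_0^{-1/2}$.*
2. *There is a function $\omega$ tending to $0$ at infinity such that, if $I(\rho)\le(1-\omega(\kappa_0))/e$, a deterministic comparison-based algorithm attains $\rho$ on $\mathcal F_{\rm fin}$.*
3. *There is $c_d>0$ such that, if $I(\rho)\le c_d$, such an algorithm attains $\rho$ on $\mathcal F$.*

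*In particular, on either family of classes, some positive multiple of $\rho$ is attainable if and only if*

$$\int_{\kappa_0}^\infty\rho(\kappa)\,\kappa^{d-1}\,d\kappa<\infty .$$

**PROOF.**

**Step 1: necessity.** Take $\kappa_0=\kappa_1<\dots<\kappa_m$ and $\rho_j=\rho(\kappa_j)$. The sum in (3) equals

$$\rho_1T(\kappa_1)+\sum_{j\ge2}\rho_j\left(T(\kappa_j)-T(\kappa_{j-1})\right).$$

These are lower Riemann–Stieltjes sums, and their supremum is $I(\rho)$. Suppose that $I(\rho)>1+C\kappa_0^{-1/2}$. Then (3) holds for some such partition, even after multiplying all the $\rho_j$ by a factor slightly below $1$. Theorem 1 provides $j$ and $f\in\mathcal F_{\rm fin}(\kappa_j)$ such that $R(f)<\rho(\kappa_j)$ with positive probability. This proves point 1.

**Step 2: sharing time.** We interleave algorithms as in Levin's universal search [14]. Given shares $p_j>0$ with $\sum p_j\le1$, attach the label $i/p_j$ to the $i$-th evaluation of the $j$-th algorithm. Perform the evaluations in increasing order of labels. At most $n$ labels are at most $n$. After $n$ evaluations, the $j$-th algorithm has therefore made at least $\lfloor p_jn\rfloor$ of them, and its rate is multiplied by at least $p_j$.

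**Step 3: sufficiency.** Suppose that, for each $\kappa\ge\kappa_0$, some algorithm attains $1/(\Lambda T(\kappa))$ on the class of distortion $\kappa$. For $\phi\in(0,1]$ and $j\ge1$, define $\kappa_j$ by

$$T(\kappa_j)=e^{j-1+\phi}\,T(\kappa_0).$$

Give the algorithm for $\kappa_j$ the share $p_j=\Lambda\rho(\kappa_{j-1})T(\kappa_j)$. If these shares sum to at most $1$, the combined rate for $\kappa\in[\kappa_{j-1},\kappa_j]$ is at least $\rho(\kappa_{j-1})\ge\rho(\kappa)$.

We average over the offset $\phi$, as is usual for doubling strategies:

$$\int_0^1\sum_{j\ge1}p_j\,d\phi=\Lambda\Big((e-1)\rho(\kappa_0)T(\kappa_0)+e\int_{\kappa_0}^\infty\rho\,dT\Big)\le e\Lambda\,I(\rho).$$

A suitable $\phi$ thus exists whenever $I(\rho)\le1/(e\Lambda)$.

On $\mathcal F_{\rm fin}$, Theorem 2 allows $\Lambda\to1$ as $\kappa_0\to\infty$, which proves point 2. On $\mathcal F$, Lemma 3 allows a $\Lambda$ depending only on $d$, which proves point 3. The last statement follows because $dT$ is a constant multiple of $\kappa^{d-1}d\kappa$. □

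**Interpretation.** A constant multiple of the profile $\kappa^{-d}(\ln\kappa)^{-1-\nu}$ is attainable for every $\nu>0$. No multiple of $\kappa^{-d}/\ln\kappa$ is attainable, although the rate for each known $\kappa$ is of order $\kappa^{-d}$.

## 4 Discussion and conclusions

The results show how far the convergence theorem of [1] can be improved.

- **The rate can be made explicit.** The constant $B$ can be made deterministic and dependent only on the constants in (1). The random generation of new individuals can also be removed.
- **Minimal dispersion gives the right constant.** With finitely many optima and large $\kappa$, the optimal cost is $\kappa/2$ in dimension one and $\pi\kappa^2/\sqrt{27}$ in dimension two, up to a factor $1+o(1)$. Randomization and function values do not lower it.
- **The guarantee for the original descent is off by a factor $e\,2^d$ in that regime.** Lemma 1 of [1] requires $\eta\ge\kappa\Delta$, where $\Delta$ is the dispersion of the mutations. The least number of points achieving this in the unit ball is asymptotic to $\theta_d(\kappa/\eta)^d$ [15]. The best choice, $\eta=e^{-1/d}$, gives the cost $e\,d\,\theta_d\,\kappa^d=e\,2^d\,T(\kappa)$.
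- **A parameter-free method must lose an unbounded factor.** In [1], both $\kappa$ and $V$ are unknown, which is the situation of Theorem 3. The loss does not appear in [9], where $f^*$ is known and (1) holds everywhere.

Our statements are asymptotic in the number of evaluations, and the exact constant is asymptotic in $\kappa$ for fixed $d$. They give no bound on the initial transient and make no claim about practical performance. The lower bound uses the fact that $f^*$ is unknown.

Two constants remain open. For infinite sets of optima, we know the optimal rate only up to a factor depending on $d$. For finitely many optima, the necessary and sufficient conditions of Theorem 3 differ asymptotically by a factor $e$.
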